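# ADAPTIVE SAMPLING FOR POISSON MATRIX AND TENSOR COMPLETION UNDER LOW-RANK AND TOTAL VARIATION CONSTRAINTS

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider the recovery of a bounded $n\times\cdots\times n$ array of fixed order $d\ge2$ from Poisson counts, when a total dose $M$ may be distributed freely over its entries. The array satisfies a rank or nuclear norm constraint, and a total variation (TV) constraint that admits at least one full-contrast edge. For dyadic $n$, we determine the minimax mean square error up to powers of $\log M$, both for designs fixed in advance and for sequential designs. Under either constraint alone the two rates agree. Under both, adaptive sampling can be polynomially better. For fixed rank, fixed normalized TV and $n\ge\sqrt M$, the rate improves from $M^{-1/2}$ to the one-dimensional rate $M^{-2/3}$ in every order. For the nuclear norm and TV class of Qiu, Ng and Zhang, the exponent of the term coupling the two constraints improves from $1/3$ to $2/5$. A polynomial-time procedure attains the sequential rates with only two passes. It needs no incoherence condition and no knowledge of the rank or the TV.

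*Mathematics subject classification:* 15A83, 62C20, 62L05.

*Key words:* Low-rank completion, Total variation, Poisson observations, Adaptive sampling, Minimax rate.

## 1. Introduction

A scanning instrument records photon or electron counts one location at a time, and the total dose is limited by acquisition time or by damage to the specimen. Images and volumes obtained in this way are often modeled as both approximately low-rank and piecewise smooth. Two questions then arise. How much can be gained by using the two properties together, and where should the dose be spent to realize that gain?

Error bounds for Poisson completion under a low-rank assumption were obtained by Cao and Xie [6] and McRae and Davenport [16] for matrices, and by Zhang and Ng [26] for tensors. Qiu, Ng and Zhang [18] added a total variation (TV) constraint. Consider an $n\times n$ matrix with rank parameter $r$ and TV at most $\tau$, with $m$ randomly observed entries and fixed intensity parameters. Their bound is of order $\min\{\sqrt r,\tau/\sqrt n\}\sqrt{n/m}\,\log n$ once $m$ exceeds a multiple of $n\log n$. This is the smaller of two bounds, one for each constraint. Moreover, one edge across the image forces $\tau$ to be of order $n$, and then the TV constraint does not improve the bound. They left minimax lower bounds and the extension to tensors open.

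Other guarantees for the two properties together concern random sampling with a penalty on the gradient tensor [5, 23], or Poisson processes with Sobolev intensities [24]. Oymak *et al.* [17] showed that combining convex penalties often does no better than using the best one. Rates under a TV constraint alone are well understood [10, 11, 14, 20].

Much of the evidence on allocating measurements is negative. Van den Broek *et al.* [22] found that the compressed sensing schemes they examined give no gain in Fisher information at constant dose under pure Poisson noise. Adaptive sampling gives no polynomial gain for sparse vectors [2] or Hölder functions, although it does for piecewise constant functions with regular boundaries [7]. For low-rank arrays without smoothness, Krishnamurthy and Singh [15] used two passes to handle columns of unequal norm, and Zhang [25] and Haselby *et al.* [12] used designs built from fibers or slices. In information-based complexity, Heinrich [13] obtained polynomial gains from adaption in mixed-norm spaces by first estimating the sizes of rows. The works [13, 15] are the closest antecedents of our two-pass design.

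In this paper, we answer both questions in the minimax sense, up to logarithmic factors. We assume that the dose can be allocated freely and that the TV constraint admits one full-contrast edge. With adaptive sampling, a rank-$R$ array costs no more than $R$ one-dimensional TV problems and one TV problem on a grid of side $R$. The better of this bound and the bound for TV alone is optimal for any number of passes, and two passes attain it. Designs fixed in advance have a different optimal rate, which we also determine. For example, for a large matrix of fixed rank and fixed normalized TV, the rank constraint does not improve the TV exponent $1/2$ under any such design. One round of feedback raises the exponent to $2/3$. We are not aware of an earlier determination of the sequential rate, or of this separation.

Section 2 fixes notation and Section 3 describes the model. The error bounds are stated in Section 4, the algorithm is given in Section 5, and Section 6 concludes. The proofs are in Appendices A–C.

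## 2. Preliminaries

Throughout, $d\ge2$ is fixed and $n\ge2$ is a power of two. For functions on a finite set, $\langle\cdot,\cdot\rangle$, $\|\cdot\|$, $\|\cdot\|_1$, distances and volumes refer to the uniform probability measure. The Frobenius norm $\|\cdot\|_F$ and the nuclear norm $\|\cdot\|_*$ are not normalized. The mode-$i$ unfolding of $X$ is $X_{(i)}$, and $\|X\|_{\rm TV}$ is the sum over all entries of the Euclidean norm of the forward-difference gradient.

A *line* of mode $i$ is a vector obtained by fixing all coordinates except the $i$-th. The variation of a line $g$ is $\operatorname{var}(g)=\sum_j|g(j+1)-g(j)|$. We measure approximate low-rankness by
$$
\varepsilon_R(f)=\max_{1\le i\le d}\ \min_{\dim W\le R}\ \mathbb E\operatorname{dist}(g,W)^2,
$$
where $g$ is a uniformly random mode-$i$ line of $f$ and $W$ is a subspace of $\mathbb R^n$. The minimum equals $n^{-d}\sum_{j>R}\sigma_j(f_{(i)})^2$.

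Let $\mathfrak B_p(V)$ be the set of $f:[n]^p\to[0,1]$ whose lines have average variation at most $V$ in each mode. For a power of two $k\le n$, divide $[n]^p$ into $k^p$ equal cubes, called *$k$-cubes*. Let $Q_k$ be the operator that averages over them. Then
$$
\|f-Q_kf\|^2\le\|f-Q_kf\|_1\le pV/k,\qquad f\in\mathfrak B_p(V). \tag{2.1}
$$
Indeed, a value differs from the mean over its interval by at most the variation in that interval. So averaging in one mode costs at most $V/k$ in $\|\cdot\|_1$, and these averaging operators are contractions. By convexity, $Q_kf$, viewed as an array of side $k$, is again in $\mathfrak B_p(V)$, and $\varepsilon_R(Q_kf)\le\varepsilon_R(f)$.

For $k<n$, each $k$-cube supports $2^p-1$ Haar functions $h$, which we normalize to take the values $\pm1$. These form *level* $k$, and we include the constant function in level $1$. The *amplitude* $a_h\in[-1,1]$ is the mean of $fh$ over the support of $h$. We have $f=\sum_ha_hh$ and, by (2.1), for $V\ge1$,
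$$
\|f\|^2=\sum_kk^{-p}\sum_{h\text{ in level }k}a_h^2,\qquad k^{-p}\sum_{h\text{ in level }k}|a_h|\le \frac{CV}k. \tag{2.2}
$$

We use the following conventions.

- $C$ denotes a positive constant depending only on $d$.
- For the dose budget $M\ge2$, we put $L=\lceil\log_2M\rceil+1$ and $\kappa=400dL$.
- $a\lesssim b$ means $a\le L^Cb$, and $a\approx b$ means $a\lesssim b\lesssim a$.
- *Clipping* is the entrywise projection onto $[0,1]$.

## 3. Completion with Poisson Observations under a Dose Budget

Let $X$ be an unknown array on $[n]^d$ with entries in $[0,\beta]$. The peak $\beta>0$ and a background $c\ge0$ are known. In a *pass*, one chooses exposures $w_x\ge0$ and observes independent counts
$$
Y_x\sim\operatorname{Poisson}\big(w_x(X_x+c)\big),\qquad x\in[n]^d. \tag{3.1}
$$
The exposures may be random and may depend on earlier passes. By Poisson thinning, one pass can contain several independent exposures of an entry. The model of [18] is a single pass in which the $w_x$ are independent Bernoulli variables.

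The *dose* of an exposure $w$ is $w\beta^2/(\beta+c)$. A total exposure $m$ thus has dose
$$
M=\frac{m\beta^2}{\beta+c}.
$$
For an integer $1\le r\le n$ and $\tau=\beta Vn^{d-1}$, define
$$
\mathfrak S=\{X:\ 0\le X\le\beta,\ \ \operatorname{rank}X_{(i)}\le r\text{ for all }i,\ \ \|X\|_{\rm TV}\le\tau\},
$$
$$
\mathfrak D=\{X:\ 0\le X\le\beta,\ \ \|X_{(i)}\|_*\le\beta\sqrt{rn^d}\text{ for all }i,\ \ \|X\|_{\rm TV}\le\tau\}.
$$
For $d=2$, $\mathfrak D$ is the constraint set of [18]. The value $V=1$ corresponds to one full-contrast edge across the array.

Put $f=X/\beta$, so that $f\in\mathfrak B_d(V)$ on both classes. The loss is
$$
\|\hat f-f\|^2=\frac{\|\hat X-X\|_F^2}{\beta^2n^d}.
$$
Let $\mathcal R_j(\cdot)$ be the minimax risk over all procedures with at most $j$ passes and expected total dose at most $M$ for every array in the class. The infimum is over both the design and the estimator. Put $\mathcal R_\infty=\inf_j\mathcal R_j$.

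Suppose that a dose $u$ is spread evenly over a set $A$, and let $Z_x=(Y_x/w_x-c)/\beta$. For a function $\psi$ on $A$, the variable $\xi=\langle\psi,Z-f\rangle$ is a linear combination of centered Poisson variables with coefficients at most $\|\psi\|_\infty/u$ in modulus. A variance computation and Bernstein's inequality for Poisson variables [19] give
$$
\mathbb E\xi^2\le\frac{\|\psi\|^2}u,\qquad
\mathbb P(|\xi|\ge y)\le2\exp\Big(-\frac{uy^2}{2\|\psi\|^2+2\|\psi\|_\infty y/3}\Big). \tag{3.2}
$$
In particular,
$$
\mathbb P(|\xi|>\delta/4)\le M^{-10d}\quad\text{if }|\psi|=1,\ \ 0<\delta\le1,\ \ u\ge\kappa/\delta^2. \tag{3.3}
$$

## 4. Error Bounds

For $1\le R\le n$, define
$$
T(R)=\min\Big\{1,\ \frac V{M^{1/d}},\ \frac{VR^{d/2-1}}{\sqrt M},\ \frac{R^d}M\Big\},
$$
$$
\Gamma_1(R)=\min\Big\{\Big(\frac{RV}M\Big)^{1/2},\frac{Rn}M\Big\},\qquad
\Gamma_2(R)=\min\Big\{\Big(\frac{RV}M\Big)^{2/3},\frac{Rn}M\Big\}.
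$$
Here $T(R)$ is the rate of TV denoising on a $d$-dimensional grid of side $R$, and $\Gamma_2(R)$ is the rate of TV denoising on one line with dose $M/R$. Our two rates are
$$
\varphi_1(R)=\min\Big\{T(n),\ \Gamma_1(R)+\frac{R^d}M\Big\},\qquad
\varphi_2(R)=\min\big\{T(n),\ \Gamma_2(R)+T(R)\big\}. \tag{4.1}
$$

The first result holds for every bounded array.

**Theorem 4.1.** *Let $M\ge2$ and $j\in\{1,2\}$. The $j$-pass version of Algorithm 5.1 depends only on $d,n,\beta,c,M$ and never exceeds the dose $M$. It uses at most $M^C$ arithmetic operations on binned counts. For every $X$ with entries in $[0,\beta]$,*
$$
\mathbb E\|\hat f-f\|^2\lesssim\min_{1\le R\le n}\{\varepsilon_R(f)+\varphi_j(R)\},
$$
*where $\varphi_j$ is evaluated at $V=\max\{1,\|X\|_{\rm TV}/(\beta n^{d-1})\}$.*

The second result shows that these bounds are optimal on both classes, and that further passes gain at most logarithmic factors.

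**Theorem 4.2.** *Let $M\ge2$, $V\ge1$ and $1\le r\le n$. Then*
$$
C^{-1}\varphi_1(r)\le\mathcal R_1(\mathfrak S)\lesssim\varphi_1(r),\qquad
C^{-1}\varphi_2(r)\le\mathcal R_\infty(\mathfrak S)\le\mathcal R_2(\mathfrak S)\lesssim\varphi_2(r).
$$
*The same inequalities hold for $\mathfrak D$ with $\varphi_j(r)$ replaced by*
$$
\varphi_j^*=\max_{1\le R\le n}\min\{\varphi_j(R),\ r/R\}.
$$

The proofs are given in Appendices B and C. For the class of [18], the rates take the following form.

**Corollary 4.1.** *Under the assumptions of Theorem 4.2 with $d=2$,*
$$
\mathcal R_1(\mathfrak D)\approx\min\Big\{1,\ \frac{n^2}M,\ \sqrt{\frac{rn}M},\ \frac V{\sqrt M},\ \Big(\frac{rV}M\Big)^{1/3}\Big\},
$$
$$
\mathcal R_2(\mathfrak D)\approx\mathcal R_\infty(\mathfrak D)\approx\min\Big\{1,\ \frac{n^2}M,\ \sqrt{\frac{rn}M},\ \frac V{\sqrt M},\ \Big(\frac{rV}M\Big)^{2/5}\Big\}.
$$

For instance, if $r=1$, $V=M^{1/4}$ and $n\ge M$, the two rates are $M^{-1/4}$ and $M^{-3/10}$.

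**Remark 4.1.** The gain from feedback needs both constraints. Taking $r=n$ removes the low-rank constraint, and $\varphi_1(n)=\varphi_2(n)=T(n)$. Letting $V\to\infty$ removes the TV constraint, and both $\varphi_j(R)$ are then of order $\min\{1,(Rn+R^d)/M\}$. For fixed $r$, fixed $V\ge1$ and $n\ge\sqrt M$, Theorem 4.2 gives the following rates, up to logarithms.

| Constraints besides $0\le X\le\beta$ | One pass | Two or more passes |
|---|---|---|
| Rank | $\min\{1,n/M\}$ | $\min\{1,n/M\}$ |
| TV | $M^{-1/d}$ | $M^{-1/d}$ |
| Rank and TV | $M^{-1/2}$ | $M^{-2/3}$ |

**Remark 4.2.** A thin strip explains the separation. A strip of relative width $s$ can carry $1/s$ full-contrast jumps and still have rank one and bounded normalized TV. A fixed design gives some such strip a dose of at most $sM$, which cannot resolve the jumps if $s\ll M^{-1/2}$. However, finding out that a line is rough costs much less than reconstructing it. Low rank then allows a few reconstructed lines to stand in for all the others.

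**Remark 4.3.** Uniformly sampled tensor completion is believed to have a gap between statistical and computational limits for $d\ge3$ [3]. Theorems 4.1 and 4.2 show that no polynomial gap remains on $\mathfrak S$ or $\mathfrak D$ when the dose can be allocated freely, even in one pass.

## 5. Sampling and Reconstruction Algorithm

If $n>M$, let $k$ be the largest power of two not exceeding $M$. We spread each exposure evenly over a $k$-cube and add the counts. This gives exactly model (3.1) for $Q_kX$. After this binning we may assume $n\le M$. Put $M_0=M/(7L^3)$. The algorithm is assembled from five routines.

**Denoising.** This is Haar thresholding in the manner of [11]. Spread a dose $u$ evenly over an array of order $p$, and let $\hat a_h$ be the amplitudes of $Z$. Put $\delta_k=(\kappa k^p/u)^{1/2}$. At level $k$, retain $\hat a_h$ if $\delta_k\le1$ and $|\hat a_h|>\delta_k/2$, and otherwise replace it by zero. Sum the series and clip. If $u=0$, put $\delta_k=\infty$ and return zero.

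**Probing.** This routine estimates a line to a target accuracy $t\in[1/M,1]$. Put $\eta=t/(128L^2)$, and call $\delta\in\{1,\frac12,\frac14,\dots\}$ a *threshold* if $\delta^2\ge\eta$.

In the first pass, for each level $k$ and threshold $\delta$, draw $\lceil\kappa\delta^2/\eta\rceil$ Haar functions of level $k$ independently and uniformly. Measure each of their amplitudes with a dose $\kappa/\delta^2$ on its support. *Flag* the pair $(k,\delta)$ if some measurement has modulus at least $3\delta/4$. In the second pass, denoise the line with dose
$$
u=\max\{\kappa k/\delta^2:\ (k,\delta)\text{ is flagged}\},\qquad\max\emptyset=0.
$$

**Selection.** Given vectors $\hat g_1,\dots,\hat g_N$ and $t>0$, start with $G=tI$ and examine the vectors in order. If $\langle\hat g_j,G^{-1}\hat g_j\rangle>1$, keep $\hat g_j$ and add the operator $\langle\hat g_j,\cdot\rangle\hat g_j$ to $G$. Return the span of the kept vectors. This is a deterministic variant of online ridge leverage sampling [9].

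**Line scan.** The parameters are powers of two $R\in[1,n]$ and $s\in[1/M,1]$. For each mode $i$ and each $t\in\{s,2s,4s,\dots,1\}$, draw a *pool* of $Rt/s$ independent uniform lines. Estimate each line in one of two ways, using independent measurements.

- In a *fixed scan*, each pool receives a dose $M_0/(dL)$. It is shared equally among the lines of the pool, which are denoised.
- In an *adaptive scan*, each line is probed with target $t$.

Apply selection with parameter $t$ to each pool, and let $U_i$ be the sum of the subspaces obtained in mode $i$. Return $U=U_1\otimes\cdots\otimes U_d$. We write $D=\dim U$, and $P$ for the orthogonal projection onto $U$.

In both probing and the line scan, the number of samples is traded against their precision. This idea is familiar from Levin's work investment strategy in property testing, see [4].

**Fitting.** This routine uses the weighted least squares sampling of Cohen and Migliorati [8]. Return zero if $D=0$. Otherwise, let $g_0$ be the estimate of $Q_Rf$ obtained by denoising on the grid of side $R$ with dose $M_0$. Let $\Lambda(x)=\sum_a\psi_a(x)^2$ for an orthonormal basis $(\psi_a)$ of $U$. Draw $\kappa D$ independent entries $x_j$ with probabilities $\Lambda(x)/(Dn^d)$, and measure each with dose $M_0/(\kappa D)$.

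Put $\delta=\kappa\sqrt{D/M_0}$. If $\delta\le1$, let $I_j$ be the closed interval of radius $\delta/4$ around the $j$-th measurement. Otherwise let $I_j=[0,1]$. Let $z_j$ be the point of $I_j$ nearest to $g_0(x_j)$. Return the clipped version of a minimizer of
$$
\sum_j\frac{(g(x_j)-z_j)^2}{\kappa\Lambda(x_j)},\qquad g\in U. \tag{5.1}
$$

A *trial* with parameters $(R,s)$ produces a candidate estimate. Below, $Z$ comes from a fresh uniform exposure of the whole array with dose $M_0$.

- *Type I.* Run a fixed scan and clip $PZ$.
- *Type II.* Run an adaptive scan and clip $PZ$. If the doses requested by the scan would exceed $M_0$ in total, stop before applying them and return zero.
- *Type III.* Run a fixed scan, followed by fitting.

> **Algorithm 5.1: Completion in one or two passes.**
>
> **Input.** $d,n,\beta,c,M$ and the number of passes.
>
> **Step 1.** Form one candidate by denoising the whole array with dose $M_0$.
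>
> **Step 2.** For one pass, run $L$ independent trials of type I for every pair $(R,s)$. For two passes, run $L$ independent trials of each of types II and III for every pair $(R,s)$. All trials run in parallel.
>
> **Step 3.** Obtain $Z$ from an independent uniform exposure with dose $M_0$. Return the candidate $\hat f$ that minimizes $\|g\|^2-2\langle g,Z\rangle$, and put $\hat X=\beta\hat f$.

There are at most $L^2$ pairs $(R,s)$, so the total dose is at most $(5L^3+2)M_0\le M$. Only the final exposures in probing and the locations in fitting depend on counts, and those counts come from the first pass. All arrays and pools have size polynomial in $M$, and so is the number of operations.

## 6. Concluding Remarks

We have determined, up to logarithmic factors, the best accuracy that a freely allocated dose can achieve under low-rank and TV constraints with $V\ge1$. The two constraints together can make feedback polynomially useful, and one round of feedback suffices.

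Our designs place no cap on the dose of a single entry. The lower bounds remain valid under such a cap, but the optimal rates may change. We have not optimized the logarithmic factors or tested the algorithm numerically. A practical version would probably combine the probing rule with a likelihood-based reconstruction such as that of [18].

## Appendix A

This appendix analyzes the routines of Section 5. We assume $n\le M$ and that $M$ exceeds a constant depending on $d$.

**Lemma A.1.** *Let $f\in\mathfrak B_p(V)$, with $V\ge1$ and $p\in\{1,d\}$. With probability at least $1-M^{-9d}$, denoising with dose $u$ satisfies*
$$
\|\hat f-f\|^2\le\sum_kk^{-p}\sum_{h\text{ in level }k}\min\{a_h^2,\delta_k^2\}. \tag{A.1}
$$
*For $p=1$, the right-hand side is $\lesssim\min\{(V/u)^{2/3},n/u\}$. For $p=d$ and $u=M_0$, we have $\mathbb E\|\hat f-f\|^2\lesssim T(n)$.*

*Proof.* By (3.3), with the stated probability $|\hat a_h-a_h|\le\delta_k/4$ at all levels with $\delta_k\le1$. A retained amplitude then has $|a_h|>\delta_k/4$, and a discarded one has $|a_h|\le\delta_k$. This proves (A.1).

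By (2.2), level $k$ contributes at most
$$
C\min\{V\min(1,\delta_k)/k,\ \delta_k^2\}.
$$
For $p=1$, the minimum is at most $(V\delta_k/k)^{2/3}(\delta_k^2)^{1/3}=(V\kappa/u)^{2/3}$, and also at most $\kappa n/u$. For $p=d$, use
$$
\frac{\min(1,\delta_k)}k\le\frac{\delta_k^{2/d}}k=\Big(\frac\kappa u\Big)^{1/d},\qquad
\frac{\delta_k}k\le n^{d/2-1}\sqrt{\frac\kappa u},\qquad
\delta_k^2\le\frac{\kappa n^d}u.
$$
There are at most $L$ levels, the loss is at most $1$, and $T(n)\ge1/M$. The claims follow. $\square$

**Lemma A.2.** *Let $g$ be a line with values in $[0,1]$, and put $v=1+\operatorname{var}(g)$. Probing with target $t$ gives $\|\hat g-g\|^2\le t/16$ with probability at least $1-1/M$. Its expected dose is $\lesssim\min\{vt^{-3/2},n/t\}$.*

*Proof.* There are at most $L$ levels and at most $L-1$ thresholds, and the first pass makes at most $M^2$ measurements. Let $q_{k,\delta}$ be the fraction of amplitudes of level $k$ with modulus at least $\delta$. If $q_{k,\delta}>\eta/\delta^2$, the draws for $(k,\delta)$ miss all such amplitudes with probability at most $\exp(-\kappa)$. Hence, by (3.3) and Lemma A.1, with probability at least $1-1/M$ the bound (A.1) holds and
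$$
\delta^2q_{k,\delta}\le\eta\quad\text{for every unflagged pair }(k,\delta).
$$

A flagged pair has $\delta_k\le\delta$, by the choice of $u$. Put $y=\min\{|a_h|,\delta_k\}$. Either $y^2\le4\eta$, or there is a threshold $\delta$ with $\delta<y\le2\delta$. In the second case $(k,\delta)$ is unflagged and $|a_h|\ge\delta$. The mean of $y^2$ over level $k$ is therefore at most
$$
4\eta+\sum_{\delta:\,(k,\delta)\text{ unflagged}}4\delta^2q_{k,\delta}\le4L\eta.
$$
Level $k$ has at most $2k$ elements, so (A.1) is at most $8L^2\eta=t/16$.

The first pass has dose $\lesssim1/t$. By (2.2), $q_{k,\delta/2}\le Cv/(k\delta)$. Thus
$$
\mathbb P\big((k,\delta)\text{ is flagged}\big)\le\lceil\kappa\delta^2/\eta\rceil\,(q_{k,\delta/2}+M^{-10d})\lesssim\frac{v\delta}{k\eta}.
$$
Bounding the maximum that defines $u$ by a sum gives $\mathbb Eu\lesssim\sum_{k,\delta}v/(\eta\delta)\lesssim vt^{-3/2}$. Finally, $u\le\kappa n/\eta$ always. $\square$

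The next lemma replaces incoherence and singular value conditions. Its determinant argument is that of the elliptical potential lemma [1].

**Lemma A.3.** *Let $(g_j,\hat g_j)$, $1\le j\le N$, be independent copies of a pair $(g,\hat g)$ of random vectors with $\|\hat g\|\le1$. Suppose that*
$$
\mathbb P(\|\hat g-g\|^2>t/16)\le\pi,\qquad\mathbb E\operatorname{dist}(g,W)^2\le\varepsilon
$$
*for a subspace $W$ of dimension at most $R$. Let $S$ be the output of selection with parameter $t$, and put*
$$
K=2R\log(1+N/t)+4N\varepsilon/t+N\pi.
$$
*Then $\mathbb E\dim S\le K$. For $g$ independent of $S$, we have $\mathbb P(\operatorname{dist}(g,S)^2>2t)\le K/N$.*

*Proof.* Call $j$ *accurate* if $\|\hat g_j-g_j\|^2\le t/16$. Let $\mathcal J$ be the set of indices that are both accurate and kept, and put
$$
B=tI+\sum_{j\in\mathcal J}\langle\hat g_j,\cdot\rangle\hat g_j.
$$
Just before step $j$, the corresponding partial sum $B_{j-1}$ is dominated by the current $G$. For $j\in\mathcal J$ this gives $\langle\hat g_j,B_{j-1}^{-1}\hat g_j\rangle>1$, so the determinant more than doubles at that step.

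Apply Fischer's determinant inequality to the decomposition $W\oplus W^\perp$, and use $\log(1+y)\le y$ on $W^\perp$. We obtain
$$
\begin{aligned}
|\mathcal J|\log2\le\log\det(B/t)
&\le R\log(1+N/t)+\frac1t\sum_{j\in\mathcal J}\operatorname{dist}(\hat g_j,W)^2\\
&\le R\log(1+N/t)+\frac{|\mathcal J|}8+\frac2t\sum_{j=1}^N\operatorname{dist}(g_j,W)^2.
\end{aligned}
$$
Since $\log2-1/8>1/2$, the expected number of indices that are kept or inaccurate is at most $K$. This proves the first claim.

Let $S_{j-1}$ be the span before step $j$. At that time $G$ preserves $S_{j-1}$ and equals $tI$ on its orthogonal complement. If $j$ is accurate and not kept, then $\operatorname{dist}(\hat g_j,S_{j-1})^2\le t$, and so $\operatorname{dist}(g_j,S_{j-1})^2\le25t/16<2t$. Now $S\supseteq S_{j-1}$, and $g_j$ is independent of $S_{j-1}$. Therefore
$$
N\,\mathbb P(\operatorname{dist}(g,S)^2>2t)\le\sum_{j=1}^N\mathbb P(\operatorname{dist}(g_j,S_{j-1})^2>2t)\le K.\qquad\square
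$$

**Lemma A.4.** *Let $f\in\mathfrak B_d(V)$ with $V\ge1$. For a given subspace $U$, fitting satisfies*
$$
\mathbb E\|\hat f-f\|^2\lesssim\|f-Pf\|^2+\frac VR\sqrt{\frac DM}+T(R).
$$

*Proof.* The case $D=0$ is immediate. Otherwise let $|\cdot|_\Lambda$ be the weighted seminorm whose square appears in (5.1). For fixed $g$ we have $\mathbb E|g|_\Lambda^2\le\|g\|^2$, with equality on $U$.

The Gram matrix of this seminorm on $U$ has mean $I$. It is a sum of independent positive semidefinite matrices of norm $1/\kappa$. By the matrix Chernoff inequality [21], its least eigenvalue is at least $1/2$ except with probability $D\exp(-\kappa/8)$. Together with (3.3) and $D\le M^d$, this shows that, with probability at least $1-1/M$,
$$
\|g\|^2\le2|g|_\Lambda^2\ \text{ for all }g\in U,\qquad f(x_j)\in I_j\ \text{ for all }j.
$$

On this event, the minimizer $\tilde f$ of (5.1) satisfies
$$
\|\tilde f-Pf\|^2\le2|z-Pf|_\Lambda^2\le4|z-f|_\Lambda^2+4|f-Pf|_\Lambda^2.
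$$
Also $|z_j-f(x_j)|\le\min\{\delta,|g_0(x_j)-f(x_j)|\}$, so
$$
(z_j-f(x_j))^2\le2\delta\,|f-Q_Rf|(x_j)+2(g_0-Q_Rf)^2(x_j).
$$
The points $x_j$ are independent of $g_0$. Take expectations, and use (2.1) and Lemma A.1 on the grid of side $R$. The exceptional event contributes at most $1/M\le T(R)$. $\square$

## Appendix B. Proof of Theorem 4.1

The claims on dose, passes and operations were checked in Section 5. The loss is at most $1$ and $\varphi_j\ge1/M$, so we may assume that $M$ is large.

If $n>M$, binning costs at most $\min\{1,2dV/M\}\le C\varphi_j(R)$, by (2.1). It increases neither $\varepsilon_R$ nor the rates. A value of $R$ above the new side length can be replaced by that length, for which $\varepsilon_R=0$. So we may assume $n\le M$. Rounding $R$ up changes the rates by at most a factor $2^d$, so we also assume that $R$ is a power of two.

**Step 1: accuracy of the lines.** Let $\Gamma=\Gamma_1(R)$ for a fixed scan and $\Gamma=\Gamma_2(R)$ for an adaptive scan. Put
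$$
s_0=\varepsilon_R(f)+L^{C_1}\Gamma,
$$
where $C_1=C_1(d)$ is sufficiently large. If $s_0>1$, every candidate has loss at most $s_0$, and the conclusion of Step 3 for that scan is trivial. Otherwise, choose a power of two $s\le1$ in $[s_0,2s_0]$. We claim that in the pool with parameter $t$,
$$
\mathbb P(\|\hat g-g\|^2>t/16)\le2s/t. \tag{B.1}
$$

For a random line, $v=1+\operatorname{var}(g)$ has mean at most $2V$. So $v\le2Vt/s$ except with probability $s/t$. In a fixed scan, each line receives the dose $u=M_0s/(dLRt)$. When $v\le2Vt/s$, Lemma A.1 gives, except with probability $M^{-9d}$,
$$
\|\hat g-g\|^2\lesssim t\min\Big\{\Big(\frac{RV}{Ms^2}\Big)^{2/3},\ \frac{Rn}{Ms}\Big\}.
$$
For large $C_1$ the error is thus at most $t/16$, and (B.1) follows.

For an adaptive scan, we first ignore the stopping rule. Then (B.1) follows from Lemma A.2. The same lemma shows that the expected dose of the scan is
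$$
\lesssim\sum_t\frac{Rt}s\min\{Vt^{-3/2},n/t\}\lesssim\min\Big\{\frac{RV}{s^{3/2}},\ \frac{Rn}s\Big\}.
$$
For large $C_1$ the expected dose is at most $M_0/4$. Hence the stopping rule is triggered with probability at most $1/4$.

**Step 2: the subspace.** Apply Lemma A.3 with $N=Rt/s$, $\varepsilon=s$ and $\pi=2s/t$. Then $K\le CRL$. It follows that $\mathbb E\dim U_i\le CRL^2$. For an independent random mode-$i$ line $g$, it also follows that
$$
\mathbb E\operatorname{dist}(g,U_i)^2\le2s+\sum_t4t\,\mathbb P(\operatorname{dist}(g,U_i)^2>2t)\le CL^2s.
$$
The subspaces $U_i$ are independent, and the projections in the different modes commute. Therefore
$$
\mathbb ED\lesssim R^d,\qquad\mathbb E\|f-Pf\|^2\le dCL^2s\lesssim s. \tag{B.2}
$$

**Step 3: the candidates.** By (3.2), $\mathbb E[\|P(Z-f)\|^2\mid U]\le D/M_0$. Combine this with (B.2) and Lemma A.4. Still ignoring the stopping rule, the expected losses of the three types are, up to a factor $L^C$, at most
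$$
\begin{aligned}
\text{I:}&\quad\varepsilon_R(f)+\Gamma_1(R)+R^d/M,\\
\text{II:}&\quad\varepsilon_R(f)+\Gamma_2(R)+R^d/M,\\
\text{III:}&\quad\varepsilon_R(f)+\Gamma_1(R)+VR^{d/2-1}/\sqrt M.
\end{aligned}
$$
By Markov's inequality, with probability at least $1/2$ a trial is not stopped and has loss at most four times this expectation. One of its $L$ repetitions does so except with probability $2^{-L}\le1/M$. Thus the best candidate of each type satisfies the corresponding bound in expectation.

The candidate from Step 1 of the algorithm has risk $\lesssim T(n)$, by Lemma A.1. Together with type I, it gives the bound $\varepsilon_R(f)+\varphi_1(R)$ for the best one-pass candidate. For two passes there are three cases.

- If $T(R)=R^d/M$, use type II.
- If $d\ge3$ and $T(R)=VR^{d/2-1}/\sqrt M$, then $\Gamma_1(R)\le T(R)$. Use type III.
- Otherwise $T(R)=\min\{1,VM^{-1/d}\}=T(n)$, and the first candidate suffices.

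In every case, the best two-pass candidate has expected loss $\lesssim\varepsilon_R(f)+\varphi_2(R)$.

**Step 4: choice of a candidate.** Condition on the candidates, and let $g_*$ be the one nearest to $f$. By (3.2), with probability at least $1-1/M$ every candidate $g$ satisfies
$$
|\langle g-g_*,Z-f\rangle|\le\|g-g_*\|^2/8+\kappa/M_0.
$$
On this event, the definition of $\hat f$ gives
$$
\|\hat f-f\|^2\le\|g_*-f\|^2+\tfrac14\|\hat f-g_*\|^2+2\kappa/M_0.
$$
Hence $\|\hat f-f\|^2\le3\|g_*-f\|^2+4\kappa/M_0$. Taking expectations completes the proof. $\square$

## Appendix C. Proofs of Theorem 4.2 and Corollary 4.1

The lower bounds rest on a version of Assouad's argument for adaptive designs, in the spirit of [2].

**Lemma C.1.** *Let $V\ge1$, $k\le n$, $s$ and $\delta$ be powers of two, with $k\ge1$ and*
$$
\max\{\sqrt s,\ ks/V\}\le\delta\le1.
$$
*Let $A$ be a product of dyadic intervals with volume $a$. Divide it by a $j_1\times\cdots\times j_d$ grid into $J$ congruent cells, each a union of $k$-cubes. Suppose that $\min\{j_i,J/j_i\}\le R$ for all $i$, and that $b=a\delta^2/s$ lies in $[1,J]$. Then there is a finite family of arrays $f$ with values in $[0,1]$ such that:*

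1. *Each member has $\|f\|_{\rm TV}\le Vn^{d-1}$. Its unfoldings have rank at most $R$ and nuclear norm at most $n^{d/2}\max\{1,\sqrt{Rs}\}$.*
2. *Any procedure whose expected dose on $A$ is at most $J/\delta^2$ for every member has maximal risk at least $s/C$ on the family.*

*Proof.* Put $\theta=1/(4d)$. Split the cells into $J/b$ groups of $b$ cells. The family consists of the arrays
$$
f=\theta\mathbf 1_A+\theta\delta\mathbf 1_E,
$$
where $E$ is a union of cells, at most one from each group.

The set $E$ has volume at most $a/b=s/\delta^2$. The indicator of a $k$-cube has TV at most $2d(n/k)^{d-1}$. Thus
$$
n^{1-d}\|f\|_{\rm TV}\le2d\theta+2d\theta ks/\delta\le V.
$$
Any array that is constant on the cells and zero outside $A$ has mode-$i$ rank at most $\min\{j_i,J/j_i\}$. This applies to both $f$ and $\mathbf 1_E$. Hence $n^{-d/2}\|f_{(i)}\|_*\le\theta(1+\sqrt{Rs})$, which proves the first claim.

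For the second claim, use the prior under which the groups are independent. Each group is empty with probability $1/2$, and otherwise contributes a uniformly chosen cell to $E$.

Fix a cell $F$ and the states of the other groups. Let $\mathbb P_0$ be the law of the whole experiment when the group of $F$ is empty, and $\mathbb P_1$ the law when that group contributes $F$. We use
$$
\operatorname{KL}\big(\operatorname{Poisson}(\lambda)\,\|\,\operatorname{Poisson}(\lambda+\Delta)\big)\le\Delta^2/(2\lambda)
$$
and $\beta\theta+c\ge\theta(\beta+c)$. The chain rule over the passes gives
$$
\operatorname{KL}(\mathbb P_0\|\mathbb P_1)\le\frac{\theta\delta^2}2\,\mathbb E_0[\text{dose on }F].
$$
Conditioning the prior on one group being empty at most doubles an expected dose. So the average of this divergence, over the $J$ cells and over the states of the other groups, is at most $\theta\le1/8$. By Pinsker's and Jensen's inequalities, the average total variation distance between $\mathbb P_0$ and $\mathbb P_1$ is at most $1/4$.

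The two arrays differ only on $F$, at squared distance $\rho=\theta^2\delta^2a/J$. For any estimate, the two losses restricted to the group of $F$ sum to at least $\rho/2$. Hence the Bayes risk per group is on average at least $\frac34\cdot\frac\rho4$. Summing over the $J/b$ groups gives $3\theta^2s/16$. $\square$

**Proof of Theorem 4.2.**

*Upper bounds.* On $\mathfrak S$ we have $\varepsilon_r=0$, so Theorem 4.1 applies with $R=r$. On $\mathfrak D$, the normalized singular values of each unfolding sum to at most $\sqrt r$. So $\varepsilon_R\le r/R$, and also $\varepsilon_n=0$.

Let $R_0$ be the largest $R\le n$ with $\varphi_j(R)\le r/R$. It exists because $\varphi_j(1)\le1$. If $R_0=n$, apply Theorem 4.1 with $R=n$. Otherwise apply it with $R=R_0+1$, for which
$$
\varepsilon_R+\varphi_j(R)\le2\varphi_j(R_0+1)\le2^{d+1}\varphi_j(R_0)\le2^{d+1}\varphi_j^*.
$$

*Lower bounds.* We may round $R$ and $V$ down to powers of two, at the cost of a constant factor. We show that Lemma C.1 applies for every power of four $s\le\varphi_j(R)/2$. For $\mathfrak S$, one then takes $R=r$ and the largest such $s$. For $\mathfrak D$, one takes any $R$ and the largest such $s$ that also satisfies $s\le r/R$.

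For a power of two $K\in[1,n]$, the definition of $T$ shows that
$$
s\le T(K),\quad k=\min\{K,V/s\},\quad\delta=\max\{\sqrt s,ks/V\}\quad\Longrightarrow\quad M\le k^d/\delta^2. \tag{C.1}
$$

*Sequential designs.* Here $s\le T(n)$, and either $s\le T(R)$ or $s\le\Gamma_2(R)$. Let $A$ be the whole grid. Its expected dose is at most $M$.

Suppose that $s\le T(R)$. Take $k$ and $\delta$ from (C.1) with $K=R$, and let the cells be the $k$-cubes. Then $k\le R$, $J=k^d\ge\delta^2M$, and $b=\max\{1,k^2s/V^2\}\le J$. So the lemma applies.

Suppose instead that $T(R)<s\le\Gamma_2(R)$. We claim that $R\le V/\sqrt s$. If not, then
$$
M\le RV/s^{3/2}\le R^2/s\le R^d/s.
$$
We also have $M\le R^{d-2}V^2/s^2$. For $d\ge3$ this follows from $M\le RV/s^{3/2}$, and for $d=2$ from $s\le T(n)$. These two bounds and $s\le T(n)$ give $s\le T(R)$, a contradiction.

Now take $k=\min\{n,V/\sqrt s\}\ge R$ and $\delta=\sqrt s$, with a $k\times R\times1\times\cdots\times1$ grid. Then $b=1$, and $s\le\Gamma_2(R)$ gives $J=kR\ge sM=\delta^2M$. So the lemma applies again.

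*One-pass designs.* Here $s\le T(n)$, and either $s\le\Gamma_1(R)$ or $s\le R^d/M$. Take $k$ and $\delta$ from (C.1) with $K=n$. Put $a=s/\delta^2$, so that $b=1$, and put $N=ak^d$. The number $N$ is a power of two, and $N\ge sM$ by (C.1). Moreover,
$$
k\le N=\min\{k^d,\ k^{d-2}V^2/s\}\le k^d.
$$

The law of a one-pass design does not depend on $f$. Given any dyadic box shape of volume $a$, one of its $1/a$ disjoint translates therefore has expected dose at most $aM=sM/\delta^2$. We take this translate as $A$. It remains to choose a shape made of $N$ of the $k$-cubes, and a grid satisfying the rank condition, with $J\ge sM$.

If $s\le\Gamma_1(R)$, then $sM\le Rk$. Let the box have full length in mode $1$. Choose $j_1=k$ and $j_2\cdots j_d=\min\{R,N/k\}$. The rank condition holds, and $J=\min\{Rk,N\}\ge sM$.

If $s\le R^d/M$, let the box have sides of $K_1,\dots,K_d$ cubes, where the $K_i$ are powers of two within a factor two of each other. Choose $j_i=\min\{R,K_i\}$. Since $R$ is a power of two, either all $K_i\ge R$ or all $K_i\le R$. Hence $J=\min\{R^d,N\}\ge sM$. This completes the proof. $\square$

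**Proof of Corollary 4.1.** For $d=2$, we have $T(n)=\min\{1,V/\sqrt M,n^2/M\}$ and $T(R)=\min\{T(n),R^2/M\}$. Also $R^2/M\le Rn/M$, and
$$
T(R)\le(V/\sqrt M)^{2/3}(R^2/M)^{1/3}=(RV/M)^{2/3}.
$$
Thus $T(R)\le\min\{1,\Gamma_2(R)\}\le\Gamma_1(R)$. Consequently, $\varphi_j(R)$ is within a factor two of
$$
\min\{T(n),\ Rn/M,\ (RV/M)^{\gamma_j}\},\qquad\gamma_1=\tfrac12,\quad\gamma_2=\tfrac23.
$$
Put
$$
s_*=\min\{T(n),\ \sqrt{rn/M},\ (rV/M)^{\gamma_j/(1+\gamma_j)}\}.
$$
Bounding minima by weighted geometric means gives $\min\{\varphi_j(R),r/R\}\le2s_*$ for every $R$. Conversely, take $R=\min\{n,\lfloor r/s_*\rfloor\}$, so that $r/R\ge s_*$. If $R=n$, then $\varphi_j(R)=T(n)\ge s_*$. Otherwise $R\ge r/(2s_*)$, which gives $\varphi_j(R)\ge s_*/2$. So $\varphi_j^*$ is within a factor two of $s_*$, and Theorem 4.2 gives the result. $\square$
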